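# Towards optimizer-aware batch size schedules: a sharp loss law for Adam and Muon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work designs batch size schedules for Adam and Muon by minimizing a loss bound that is proved only for SGD. We determine the worst-case last-iterate loss of these optimizers themselves, including the leading constant, for slowly varying learning rate and batch size schedules. The setting is smooth convex optimization with Gaussian gradient noise below the critical batch size, and the error terms do not depend on the number of parameter blocks. A single law covers momentum SGD, Adam, Lion, Signum and Muon, and minimizing it gives the optimal batch size schedule in closed form. The known square-root schedule is optimal for SGD. Scale-invariant optimizers need a two-thirds-power schedule, and their optimum changes with the peak learning rate.

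## 1 Introduction

A training run is controlled by a learning rate schedule $\{\eta_t\}$ and a batch size schedule $\{B_t\}$. Searching over both is too expensive at scale, so one wants a formula that maps the two sequences to the final loss.

For the learning rate, convex theory supplies such a formula. The last-iterate bound of Defazio et al. (2023) tracks the loss curves of language models (Schaipp et al., 2025; Bu et al., 2026). Exact worst-case values are known for the subgradient method (Zamani and Glineur, 2025) and, on smooth problems, for SGD and proximal SGD (Grimmer and Shen, 2026; Condat and Richtárik, 2026).

For the batch size, optimal SGD schedules have been derived in linear models (J. Wang et al., 2026; Bordelon and Mori, 2026). Li, Bu and Xu (2026) minimize the convex SGD bound under a data budget and obtain the *square-root schedule*
$$B_t\propto \eta_t\Big(\int_t^T\eta\Big)^{-1/2}.$$
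They apply it successfully to Muon and AdamW, and conclude that the optimum depends on neither the optimizer nor the peak learning rate.

These optimizers, however, are nonlinear and have memory, so the SGD bounds do not apply to them. Existing theory includes diffusion approximations for momentum and adaptive methods (Malladi et al., 2022; R. Wang et al., 2023; Compagnoni et al., 2025) and analyses of regression models (Meterez et al., 2025; Z. Wang et al., 2026). It suggests that Adam moves at speed $\eta\sqrt B$, but it does not give the worst-case loss over convex problems. We therefore ask:

<p align="center"><b>Which loss law do Adam and Muon obey, and which batch size schedule minimizes it?</b></p>

Our approach writes the whole run of a nonlinear optimizer exactly as an SGD run plus a remainder. The remainder is controlled without linearizing the update rule and without sending the momentum parameters to one. The decomposition adapts the martingale approximation of Gordin (1969). We combine it with the Moreau envelope potential of Grimmer and Shen and of Condat and Richtárik. The lower bound builds on their Huber instances, which go back to Drori and Teboulle (2014).

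The answer is that an optimizer enters the law through two numbers, apart from the unit of its learning rate. Its *degree of homogeneity* $p$ determines the optimal schedule, and its *efficiency* $\kappa$ multiplies the data budget.

**Contributions:**

1. **A sharp loss law for nonlinear optimizers.** Theorem 1 gives upper and lower bounds that agree up to $1\pm\varepsilon$, for Adam, Muon, Lion, Signum and momentum SGD with fixed momentum parameters.

2. **Optimal batch size schedules.** Theorem 2 gives the optimum for every degree $p$. For Adam and Muon it is
$$B_t\propto\eta_t^2\Big(\int_t^T\eta^2\Big)^{-2/3}.$$
The square-root schedule can need unboundedly more data. Theorem 3 solves the problem for an arbitrary, untuned peak learning rate.

3. **Joint scaling laws.** With its optimal batch sizes, every learning rate shape reaches the loss $D\sqrt{X/(\kappa K)}$ from $K$ samples. No pair of schedules in our regime has a better leading constant (Theorem 4 and Corollary 1).

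## 2 Discrete loss law for general optimizers

The parameters consist of $n$ blocks, $w=(w^1,\dots,w^n)\in(\mathbb R^k)^n$. A block is a coordinate for Adam and a matrix for Muon. Fix a $k\times k$ covariance $\Sigma\succ0$ of trace one, and constants $D,G,H,X>0$.

A *problem* consists of a loss, a starting point and a noise process, subject to the following conditions.

- The loss $L$ is convex and $H$-smooth. Its minimum $L_*$ is attained within distance $D$ of $w_1$.
- Each block gradient satisfies $\|\nabla_iL\|\le G/\sqrt n$.
- The mini-batch gradient is
$$g^i_t=\nabla_iL(w_t)+\sigma_tz_t^i,\qquad \sigma_t=\sqrt{X/(nB_t)},$$
where each $z^i_t$ is $N(0,\Sigma)$ given the past. The dependence between blocks is arbitrary and may change over time.

In particular $\mathbb E\|g_t\|^2\le G^2+X/B_t$, which is the assumption of Li, Bu and Xu, and $X/G^2$ is the critical batch size. Schedules are deterministic and positive. We treat $B_t$ as a real number.

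### 2.1 From update rules to two numbers

An optimizer is a sequence of measurable maps $\Phi_\ell:(\mathbb R^k)^\ell\to\mathbb R^k$, applied to each block:
$$w^i_{t+1}=w^i_t-\eta_t\Phi_t(g^i_1,\dots,g^i_t),\qquad 1\le t\le T.$$
With $\Phi_0=0$, the influence of the oldest gradient is
$$\Psi_\ell(y_1,\dots,y_\ell)=\Phi_\ell(y_1,\dots,y_\ell)-\Phi_{\ell-1}(y_2,\dots,y_\ell).$$

**Definition 1.** The optimizer is *regular of degree* $p\in[0,1]$ if the following hold, where each $z_j$ is $N(0,\Sigma)$ given the past.

- **(R1) Homogeneity.** $\Phi_\ell(cy)=\operatorname{sign}(c)|c|^p\Phi_\ell(y)$ for all $c\ne0$.
- **(R2) Fading memory.** There are $C_0$ and $q<1$ such that $\mathbb E\|\Psi_\ell(y)\|^4\le C_0q^\ell\omega^{C_0}$ whenever $y_j=s_j(a_j+z_j)$, with deterministic $s_j\in[1/\omega,\omega]$ and predictable $\|a_j\|\le1$.
- **(R3) Positive response.** For all positive $s_j$, the Jacobian at $0$ of $x\mapsto\mathbb E\Phi_\ell(x+s_1z_1,\dots,x+s_\ell z_\ell)$ is a scalar matrix $\chi_\ell(s)I$. Moreover $\inf_\ell\chi_\ell(\mathbf 1)>0$.

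We define the response, the long-run variance and the efficiency by
$$\chi=\lim_{\ell\to\infty}\chi_\ell(\mathbf 1),\qquad \Lambda=\lim_{m\to\infty}\frac1m\mathbb E\Big\|\sum_{\ell\le m}\Phi_\ell(z_1,\dots,z_\ell)\Big\|^2,\qquad \kappa=\frac{\chi^2}{\Lambda}.$$

**Proposition 1.** *For every regular optimizer these limits exist, and $0<\kappa\le1$. For $\Sigma=I/k$, the following optimizers are regular.*

*(a) The rules $\Phi_\ell=\psi(\sum_{j<\ell}c_jy_{\ell-j})$, with $c_0>0$ and $0\le c_j\le C\beta^j$ for some $\beta<1$, where $\psi$ is one of:*
- *the identity, with $p=1$ (SGD with heavy-ball or Nesterov momentum);*
- *the polar factor of a matrix, with $p=0$ (signSGD, Signum and Lion for scalars, normalized momentum for vectors, Muon for matrices);*
- *an odd polynomial, positive on $(0,1]$, applied to the singular values of $A/\|A\|_F$, with $p=0$ (Muon with Newton–Schulz steps).*

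*(b) The rule $\hat m/\hat v^{(1-p)/2}$, where $\hat m,\hat v$ are Adam's bias-corrected moments and $\beta_1^2<\beta_2<1$. The case $p=0$ is Adam with zero stabilizer.*

The proof is in Appendix A.1.

**Remark 1.** Suppose the Jacobian in (R3) is instead a multiple of a fixed matrix $P\succ0$. The substitution $w^i=P^{1/2}\tilde w^i$ restores (R3), and our results hold with $D,G,H,X$ measured in the new coordinates. This covers every $\Sigma$ for the polar factor, where $P$ is the Hessian at $0$ of $x\mapsto\mathbb E\|x+z\|_{\rm nuc}$. It also covers Adam on blocks of $k$ coordinates, where $P=\operatorname{diag}(\Sigma)^{(p-1)/2}$.

### 2.2 From both schedules to the last-iterate loss

Define the effective step size, the injected variance and the remaining time by
$$h_t=\chi\eta_t\sigma_t^{p-1}\ \propto\ \eta_tB_t^{(1-p)/2},\qquad v_t=\frac{Xh_t^2}{\kappa B_t},\qquad \rho_t=\frac1H+2\sum_{j>t}h_j .$$
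Put $N=H\rho_0\ge1$. The loss law is
$$\boxed{\ \mathcal L=\frac{D^2}{2\rho_0}+\sum_{t=1}^T\frac{v_t}{2\rho_t}\ }\tag{2.1}$$

**Definition 2.** A pair of schedules is *$\delta$-subcritical* if $T\ge1/\delta$, all ratios $\eta_{t+1}/\eta_t$ and $B_{t+1}/B_t$ lie in $[e^{-\delta},e^\delta]$, and for all $t$,
$$N\,Hh_t\le\delta,\qquad N\,(G^2B_t/X)^2\le\delta.\tag{2.2}$$

Warmup and decay schedules meet the ratio condition once they are given a small floor.

**Theorem 1.** *For every regular optimizer and every $\varepsilon>0$ there is $\delta>0$, independent of $n,T,D,G,H,X$, such that the following hold for all $\delta$-subcritical schedules.*

*(a) On every problem, $\mathbb EL(w_{T+1})-L_*\le(1+\varepsilon)\mathcal L$.*

*(b) If also $n\ge\delta^{-1}\log(2N)$ and $H\mathcal L\le\delta G^2$, then on some problem $\mathbb EL(w_{T+1})-L_*\ge(1-\varepsilon)\mathcal L$.*

The proof is in Appendix A.2. For plain SGD we have $h_t=\eta_t$ and $\kappa=1$, and (2.1) is the formula of Grimmer and Shen.

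To see the range of the theorem, take $G=HD$, a static batch size and a tuned linear decay. Then $N\asymp\sqrt{TBG^2/X}$, and the conditions on $B$ become
$$T^{-1}\ll \frac{B}{X/G^2}\ll T^{-1/5}.$$
A diffusion limit on a fixed time interval has $N=O(1)$, so it describes only the left endpoint of this range.

## 3 Continuous loss law and optimal batch size schedules

Replacing sums by integrals and letting $H\to\infty$ turns (2.1) into
$$\mathcal L_\infty=\frac{D^2}{4R_0}+\frac{X}{4\kappa}\int_0^T\frac{h_t^2}{B_tR_t}\,dt,\qquad R_t=\int_t^Th_s\,ds.\tag{3.1}$$
We minimize (3.1) subject to $\int_0^TB_t\,dt=K$, for $\eta$ bounded and positive on $(0,T)$. Section 4 returns to finite $T$ and $H$.

When $p<1$, the batch size enters $R_t$ and hence both terms of (3.1). When $p=0$, the injected variance $v_t=n\Lambda\eta_t^2$ does not depend on $B_t$ at all. A larger batch then helps by increasing the effective step size.

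### 3.1 Data-optimal schedule for a tuned peak learning rate

**Theorem 2.** *Fix the shape of $\eta$ and put $U_t=\int_t^T\eta_s^{2/(1+p)}ds$. The minimum of $\mathcal L_\infty$ over the peak learning rate and the batch size schedule is $D\sqrt{X/(\kappa K)}$. Up to null sets, the only optimal batch size schedule is*
$$B_t^{\rm opt}=\frac{1+p}{3+p}\cdot\frac{K\,\eta_t^{2/(1+p)}}{U_0}\Big(\frac{U_t}{U_0}\Big)^{-2/(3+p)}.\tag{3.2}$$

The proof is in Appendix A.3. For $p=1$, (3.2) is the schedule of Li, Bu and Xu. For $p=0$, it makes $\eta_t/\sqrt{B_t}$ decay linearly in the number of samples consumed. It therefore agrees with the square-root scaling rule of Malladi et al. and Meterez et al., applied pointwise to linear decay.

**Table 1.** The ratio $B_t^{\rm opt}/(K/T)$, with $x=t/T$. Warmup-stable-decay (WSD) starts its cooldown at $x=c$.

| learning rate | SGD ($p=1$) | Adam, Muon, Lion ($p=0$) |
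|---|---|---|
| constant | $\frac12(1-x)^{-1/2}$ | $\frac13(1-x)^{-2/3}$ |
| linear | $1$ | $1$ |
| cosine | $\cos^2\frac{\pi x}2\,\big(1-x-\frac{\sin\pi x}\pi\big)^{-1/2}$ | $\frac89\cos^4\frac{\pi x}2\,\big(1-x-\frac{4\sin\pi x}{3\pi}-\frac{\sin2\pi x}{6\pi}\big)^{-2/3}$ |
| WSD | $(1+c)^{-1/2}(1+c-2\min\{x,c\})^{-1/2}$ | $(1+2c)^{-1/3}(1+2c-3\min\{x,c\})^{-2/3}$ |

After its peak learning rate is tuned, a general schedule has $\mathcal L_\infty=D\sqrt{\Omega X/(\kappa K)}$, where
$$\Omega=\frac K{4R_0}\int_0^T\frac{h_t^2}{B_tR_t}\,dt\ \ge 1.$$
Thus it needs $\Omega$ times as much data as (3.2). Running a degree-zero optimizer with the square-root schedule has the following costs (Appendix A.3).

- **WSD with 10% cooldown:** $\Omega\approx1.03$, against $1.30$ for a static batch size. The square-root schedule captures most of the gain here, which is consistent with its empirical success.
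- **Constant learning rate:** $\Omega=9/8$.
- **Inverse square root, $\eta_t\propto(t+t_0)^{-1/2}$:** $\Omega$ is at least a constant times $\log(T/t_0)$, so the cost is unbounded.

### 3.2 Data-optimal schedule for a prescribed peak learning rate

For $\theta<1$ and $y\in[0,1]$, let $I_\theta(y)=\int_0^y\sqrt{s/(1-\theta s)}\,ds$.

**Theorem 3.** *Let $p=0$, fix $\eta$, and put $V=n\Lambda\int_0^T\eta^2$. The equations*
$$\frac{I_\theta(1)}{2\sqrt{1-\theta}}=\frac V{D^2},\qquad \frac{I_\theta(y_t)}{I_\theta(1)}=\frac{\int_t^T\eta^2}{\int_0^T\eta^2}$$
*determine $\theta<1$ and $y_t$ uniquely. Up to null sets, the only minimizer of $\mathcal L_\infty$ is*
$$B_t\propto\eta_t^2\,(1/y_t-\theta).$$

The proof is in Appendix A.4. The Euler–Lagrange equation is that of a radial Kepler orbit, with energy proportional to $-\theta$.

The parabolic orbit $\theta=0$ occurs at $V=D^2/3$ and gives (3.2). As the peak learning rate tends to zero, the optimum tends to $B_t\propto\eta_t^2$. As it tends to infinity, the initial batch size tends to zero. Even for linear decay, a static batch size is optimal only at the tuned peak.

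## 4 Joint scaling laws and optimizer efficiency

### 4.1 Hyperparameter scaling at finite horizon

Put
$$\mathcal L_*=D\sqrt{X/(\kappa K)},\qquad N_*=HD\sqrt{\kappa K/X}.$$
Given any positive learning rate shape $s_1,\dots,s_T$, define backwards in time
$$Q_T=\frac K{\sqrt{N_*}},\qquad B_t=c\Big(\frac{s_t}{Q_t}\Big)^{2/(1+p)},\qquad Q_{t-1}=Q_t+B_t,\tag{4.1}$$
with $c$ chosen so that $\sum_tB_t=K$. If $\eta_t\propto s_t$, then $h_t\propto B_tQ_t$. We choose the peak learning rate so that
$$h_t=\alpha B_tQ_t,\qquad \alpha=N_*/(HK^2).\tag{4.2}$$

**Theorem 4.** *Every pair of schedules with $\sum_tB_t\le K$ has $\mathcal L\ge(1-\sqrt{2/N_*})\,\mathcal L_*$.*

*Conversely, suppose that $N_*\ge1$, $T\ge1/\delta$, all ratios $s_{t+1}/s_t$ lie in $[e^{-\delta/4},e^{\delta/4}]$, and the batch sizes (4.1) satisfy*
$$B_t\le\min\Big\{\frac{\delta X}{32H^2D^2},\ \frac X{2G^2}\sqrt{\frac\delta{N_*}}\Big\}.$$
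*Then the pair (4.1)–(4.2) is $\delta$-subcritical and has $\mathcal L\le(1+\delta)\mathcal L_*$.*

The proof is in Appendix A.5. Combining it with Theorem 1 gives a minimax statement for the optimizer itself.

**Corollary 1.** *Take $\delta\le\varepsilon$ as in Theorem 1. Under the hypotheses of Theorem 4, the pair (4.1)–(4.2) has expected excess loss at most $(1+\varepsilon)^2\mathcal L_*$ on every problem. Every pair with budget $K$ to which Theorem 1(b) applies has expected excess loss at least $(1-\varepsilon)(1-\sqrt{2/N_*})\mathcal L_*$ on some problem.*

### 4.2 Universal loss up to efficiency

Once the batch size is scheduled, the learning rate shape no longer affects the leading term. Bordelon and Mori observed the same for SGD on random features. The only remaining effect of the optimizer is the factor $\kappa$, which Table 2 evaluates (see Appendix A.1).

**Table 2.** Efficiency under isotropic noise.

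| optimizer | $\kappa$ |
|---|---|
| momentum SGD | $1$ |
| signSGD | $2/\pi$, the classical efficiency of the sign test |
| Signum with momentum $\beta$ | $\dfrac{(1+\beta)/(1-\beta)}{\pi/2+2\sum_{j\ge1}\arcsin\beta^j}\ \to\ \dfrac2{\pi\ln2}\approx0.92$ as $\beta\to1$ |
| polar Muon without momentum, $a\times a$ blocks | $\to 64/(9\pi^2)\approx0.72$ as $a\to\infty$ |

Since $\kappa\le1$, any worst-case advantage over SGD in this regime must come from the change of geometry in Remark 1.

## 5 Conclusion

Below the critical batch size, Adam and Muon obey a convex loss law that is sharp in its leading constant. It is the SGD law with step size proportional to $\eta_t\sqrt{B_t}$ and with noise inflated by $1/\kappa$. The optimal batch size schedule consequently depends on the degree of the optimizer and, for scale-invariant optimizers, on the peak learning rate.

The results have three limitations. (I) They are worst-case statements for convex losses and Gaussian noise with a fixed block covariance. As in the exact theory of SGD, the hard instance changes its noise directions over time. (II) They do not cover weight decay, abrupt schedule changes, or runs that violate (2.2), which includes $T\to\infty$ at a fixed batch size. Dang et al. (2026) find that square-root scaling fails for Muon at large batch sizes. (III) We have run no experiments.

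## Appendix A: Theoretical results

We write $\mathbb E_t$ for conditional expectation given the first $t$ steps, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_2$ for the $L^2$ norm. We drop the index of $\Psi$.

The constants $C<\infty$ and $q<1$ depend only on the optimizer and $\Sigma$, and may increase from line to line. For small $\delta$, a factor $q^\ell$ therefore absorbs powers of $\ell$ and of $e^{\sqrt\delta\ell}$. A term $o(1)$ tends to zero with $\delta$, uniformly over problems, schedules, times and blocks.

### A.1 Proposition 1 and Table 2

**The constants.** Let the $z_j$ be i.i.d. $N(0,\Sigma)$. Differentiating the Gaussian density and using $\operatorname{tr}\Sigma=1$ gives
$$\chi_\ell(\mathbf 1)=\mathbb E\langle\Phi_\ell(z_1,\dots,z_\ell),\,z_1+\dots+z_\ell\rangle.\tag{A.1}$$
By (R2), $|\chi_\ell(\mathbf 1)-\chi_{\ell-1}(\mathbf 1)|\le Cq^\ell$. Hence $\chi$ exists, and $\chi>0$ by (R3).

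For $t\ge\ell$, put
$$F_\ell=\sum_{s\le t\le j,\ j-s<\ell}(\mathbb E_t-\mathbb E_{t-1})\Psi(z_s,\dots,z_j).$$
This is a fixed odd function of $(z_{t-\ell+1},\dots,z_t)$. It has a finite fourth moment, $\mathbb E_{t-1}F_\ell=0$, and $\|F_{\ell+1}-F_\ell\|_2\le Cq^\ell$.

Each $\Psi(z_s,\dots,z_j)$ has mean zero by oddness. Telescoping twice gives
$$\sum_{j\le m}\Phi_j=\sum_{t\le m}\ \sum_{s\le t\le j\le m}(\mathbb E_t-\mathbb E_{t-1})\Psi(z_s,\dots,z_j).$$
The terms indexed by $t$ are orthogonal and bounded in $L^2$. For $\ell\le t\le m-\ell$, they are within $Cq^\ell$ of $F_\ell$. Thus $\Lambda=\lim_\ell\|F_\ell\|_2^2$ exists.

By (A.1) and Cauchy–Schwarz, $(\sum_{j\le m}\chi_j(\mathbf 1))^2\le m\,\mathbb E\|\sum_{j\le m}\Phi_j\|^2$. Hence $\chi^2\le\Lambda$.

**Part (a).** Condition (R1) is immediate, as is the case of the identity. For the other two maps, transpose if necessary so that there are at most as many rows as columns. Both maps are bounded, so we may assume $\ell\ge2$.

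Let $A$ and $A'$ be the arguments of $\psi$ with and without $y_1$, and put $\Delta=\|A-A'\|\le C\beta^\ell\|y_1\|$. Let $\varsigma$ be the smallest singular value of $A$, which is almost surely positive.

For the polar factors $U,U'$, write $A=PU$ with $P\succeq\varsigma I$. Since $UU^\top=I$ and $U'U'^\top\preceq I$,
$$\langle A,U-U'\rangle\ge\tfrac12\operatorname{tr}\big[P(U-U')(U-U')^\top\big]\ge\tfrac\varsigma2\|U-U'\|^2.$$
Also $\langle A',U-U'\rangle\le0$. Therefore $\|\Psi\|\le C\min(1,\Delta/\varsigma)$. The Newton–Schulz map obeys the same bound, because it is a Lipschitz function of $A/\|A\|$.

Condition on the first $\ell-1$ steps. Up to a constant, $\varsigma$ is at least the smallest distance from a row of $A$ to the span of the other rows. Each row contains independent Gaussian noise of scale at least $1/(C\omega)$. Hence $\mathbb P(\varsigma\le u)\le C\omega u$, and
$$\mathbb E\|\Psi\|^4\le C\omega\,\mathbb E\Delta\le C\omega^2\beta^\ell.$$
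This is (R2).

In (R3), the argument of $\psi$ has the law of $\bar cx+\bar sz$, where $\bar c=\sum_{j<\ell} c_j$ and $\bar s^2=\sum_{j<\ell} c_j^2s_{\ell-j}^2$. The Jacobian commutes with signed permutations of rows and columns, so it is scalar. Its value is $(\bar c/\bar s)\,\mathbb E\langle\psi(z),z\rangle$. The expectation is positive, and $\bar c\ge\bar s$ at $s=\mathbf 1$.

**Part (b).** First omit the bias correction. Let $m$ and $s$ be the first moment and the square root of the second moment. Let $m',s'$ be their values without $y_1$.

Since $\beta_1^2<\beta_2$, Cauchy–Schwarz gives $|m|\le Cs$ and $|m'|\le Cs'$. With $\Delta=\beta_2^{(\ell-1)/2}|y_1|$, we have
$$|m-m'|\le\Delta,\qquad 0\le s-s'\le\Delta,\qquad Cs\ge\max(\Delta,|y_\ell|).$$
Therefore
$$|\Psi|\le\Delta s^{p-1}+C(s'^p-s's^{p-1})\le C\Delta s^{p-1}\le C\Delta^p\min(1,\Delta/|y_\ell|)^{1-p}.$$
This gives (R2) directly if $p>0$, and by the argument of part (a) if $p=0$. Bias correction multiplies $\Phi_\ell$ by $1+O(q^\ell)$, which preserves (R2).

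Since $\hat m$ is a convex combination of the inputs, sign symmetry makes (A.1) a convex combination of the numbers $\mathbb E[z_j^2\hat v^{(p-1)/2}]$. Each is at least $3^{(p-1)/2}$ by Jensen's inequality, because $\mathbb Ez_j^2=1$ and $\mathbb E[z_j^2\hat v]\le3$. This proves (R3). ∎

**Table 2.** For linear rules, $\chi=\sum c_j$ and $\Lambda=\chi^2$.

For Signum, the response formula above gives $\chi^2=\frac2\pi\frac{1+\beta}{1-\beta}$. The arcsine formula for signs of correlated Gaussians gives $\Lambda=1+\frac4\pi\sum_{j\ge1}\arcsin\beta^j$.

For Muon without momentum, $\Lambda=a$ and $\chi=\mathbb E\|Z\|_{\rm nuc}/a$, where $Z$ is standard Gaussian. The quarter-circle law gives $\mathbb E\|Z\|_{\rm nuc}\sim\frac8{3\pi}a^{3/2}$.

### A.2 Theorem 1

Put $\gamma^2=\max_tG^2B_t/X\le\sqrt\delta$, so that $\|\nabla_iL\|\le\gamma\sigma_t$ for all $t$. The main step is the following reduction, which does not use convexity.

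**Lemma 1.** *For small $\delta$, there is a predictable sequence $x_t$ with $x_1=w_1$, $x_{T+1}=w_{T+1}$ and*
$$x_{t+1}=x_t-\tilde h_t\nabla L(x_t)-r_t-\zeta_t.$$
*Here $\tilde h_t$ is deterministic, $r_t$ is predictable, and $\zeta_t$ is a martingale difference. They satisfy:*

*(i) $h_t/C\le\tilde h_t\le Ch_t$, and $\tilde\rho_t:=1/H+2\sum_{j>t}\tilde h_j=(1+o(1))\rho_t$.*

*(ii) $\|r_t\|_2\le Ch_t\big(H\sqrt{v_t}+\gamma^2\|\nabla L(x_t)\|_2\big)$.*

*(iii) $\|\zeta^i_t\|_2\le C\sqrt{v_t/n}$. Moreover, for each $\varepsilon>0$ there is $\ell$ such that, with $F=F_\ell/\|F_\ell\|_2$, for all sufficiently small $\delta$ and all $\ell\le t\le T-\ell$,*
$$\big\|\zeta^i_t-\sqrt{v_t/n}\,F(z^i_{t-\ell+1},\dots,z^i_t)\big\|_2\le\varepsilon\sqrt{v_t/n}.$$

*Proof.* **Step 1: decomposition.** Put
$$\lambda_t=\eta_t\sigma_t^p=h_t\sigma_t/\chi=\sqrt{v_t/(n\Lambda)}.$$
For $1\le s\le j\le T$, let $W^i_{s,j}=\eta_j\Psi(g^i_s,\dots,g^i_j)$. Then $w_j-w_{j+1}=\sum_{s\le j}W_{s,j}$.

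By (R1), (R2) and slow variation,
$$\big(\mathbb E_{s-1}\|W^i_{s,j}\|^4\big)^{1/4}\le C\lambda_sq^{j-s}\quad\text{almost surely}.\tag{A.2}$$
In particular $\|w_{j+1}-w_j\|_2\le C\sqrt{v_j}$. Define
$$x_t=w_1-\sum_{s<t}\sum_{j\ge s}\mathbb E_{t-1}W_{s,j}.$$
Then $w_t-x_t=\sum_{s<t\le j}\mathbb E_{t-1}W_{s,j}$. This vanishes at $t=1$ and $t=T+1$, and otherwise has $L^2$ norm at most $C\sqrt{v_t}$. Moreover
$$x_t-x_{t+1}=\sum_{j\ge t}\mathbb E_{t-1}W_{t,j}+\zeta_t,\qquad \zeta_t=\sum_{s\le t\le j}(\mathbb E_t-\mathbb E_{t-1})W_{s,j}.$$

**Step 2: freezing the gradient.** Fix a block $i$ and a window $[t,j]$ of length $\ell$, and condition on the first $t-1$ steps. Put $W=W^i_{t,j}$, $b=\nabla_iL(w_t)$ and $d^i_u=(\nabla_iL(w_u)-b)/\sigma_u$. Consider the density
$$Z=\exp\Big(-\sum_{u=t}^j\langle d^i_u,\Sigma^{-1}z^i_u\rangle-\frac12\sum_{u=t}^j\langle d^i_u,\Sigma^{-1}d^i_u\rangle\Big).$$
Under the tilted measure, the vectors $z^i_u+d^i_u$ are i.i.d. $N(0,\Sigma)$. Hence
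$$\mathbb E_{t-1}[ZW]=m_{t,j}(b):=\eta_j\,\mathbb E\Psi(b+\sigma_tz_t,\dots,b+\sigma_jz_j).$$

By (R2), the bound (A.2) holds under both measures. Also, since $1-x\le-\log x$,
$$\mathbb E_{t-1}(1-\sqrt Z)^2=2\,\mathbb E_{t-1}(1-\sqrt Z)\le-\mathbb E_{t-1}\log Z\le C\sum_u\mathbb E_{t-1}\|d^i_u\|^2.$$
Write $1-Z=(1+\sqrt Z)(1-\sqrt Z)$ and apply Cauchy–Schwarz:
$$\|\mathbb E_{t-1}W-m_{t,j}(b)\|^2\le C\lambda_t^2q^{\ell}\sum_u\mathbb E_{t-1}\|d^i_u\|^2.$$
Now sum over the blocks, using $\sum_i\|d^i_u\|^2\le H^2\|w_u-w_t\|^2/\sigma_u^2$ and Step 1. The full vector of freezing errors has $L^2$ norm at most $Ch_tH\sqrt{v_t}\,q^\ell$.

**Step 3: linear response.** Let $W^\circ=\eta_j\Psi(\sigma_tz_t,\dots,\sigma_jz_j)$, and let
$$S=\sum_{u=t}^j\langle b,\Sigma^{-1}z_u\rangle/\sigma_u\sim N(0,\tau^2).$$
Here $\tau^2\le C\ell\gamma^2$ and $\tau\le C\sqrt\ell\, e^{\delta\ell}\|b\|/\sigma_t$. Since $W^\circ$ is odd,
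$$m_{t,j}(b)=\mathbb E\big[W^\circ e^{S-\tau^2/2}\big]=\mathbb E\big[W^\circ e^{-\tau^2/2}\sinh S\big].$$
A direct computation gives
$$\|e^{-\tau^2/2}\sinh S-S\|_2^2=\sinh(\tau^2)-\tau^2\le\tau^6e^{\tau^2}.$$
Therefore $\|m_{t,j}(b)-\mathbb E[W^\circ S]\|\le Ch_tq^\ell\gamma^2\|b\|$.

By (R3), $\mathbb E[W^\circ S]=c_{t,j}b$, where, with $\chi_0=0$,
$$c_{t,j}=\eta_j\big(\chi_\ell(\sigma_t,\dots,\sigma_j)-\chi_{\ell-1}(\sigma_{t+1},\dots,\sigma_j)\big).$$
Cauchy–Schwarz gives $|c_{t,j}|\le Ch_tq^\ell$.

Each $\chi_\ell$ is homogeneous of degree $p-1$. It is continuous near $\mathbf 1$, being the integral of $\Phi_\ell\in L^4$ against a derivative of a Gaussian density. Dominated convergence in the window length thus gives
$$\tilde h_t:=\sum_{j\ge t}c_{t,j}=h_t\big(\chi_{T-t+1}(\mathbf 1)/\chi+o(1)\big).$$
Statement (i) follows from (R3), $|\chi_\ell(\mathbf 1)-\chi|\le Cq^\ell$ and $h_t\le\delta/H$.

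Define $r_t=\sum_{j\ge t}\mathbb E_{t-1}W_{t,j}-\tilde h_t\nabla L(x_t)$. Summing the errors of Steps 2 and 3 over $j$, and using $\|\nabla L(w_t)-\nabla L(x_t)\|_2\le CH\sqrt{v_t}$, proves (ii).

**Step 4: the martingale.** The first claim of (iii) follows from (A.2).

For the second, fix a window length and take $s\le t\le j$. Put $y=(g^i_u/\sigma_t)_{s\le u\le j}$ and $z=(z^i_u)_{s\le u\le j}$. Then $\|y-z\|_2=o(1)$. The laws of $y$ and $z$ are also $o(1)$ apart in total variation. This follows from the change of measure in Step 2 with $b=0$, together with $\sigma_u/\sigma_t\to1$.

Let $\Psi'$ be bounded and Lipschitz, so that $\|\Psi'(y)-\Psi'(z)\|_2=o(1)$. The total variation bound and the fourth moment bound give
$$\|(\Psi-\Psi')(y)\|_2\le\|(\Psi-\Psi')(z)\|_2+o(1).$$
Such $\Psi'$ are dense in the Gaussian $L^2$ space. Hence $\|W^i_{s,j}/\lambda_t-\Psi(z)\|_2=o(1)$.

Given the full past, the future noise of block $i$ is i.i.d. Gaussian. Conditional expectations of $\Psi(z)$ are therefore those used to define $F_\ell$. Conditional expectation contracts $L^2$, and (A.2) controls the windows longer than $\ell$. So
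$$\|\zeta^i_t/\lambda_t-F_\ell\|_2\le Cq^\ell+o(1).$$
Since $\|F_\ell\|_2^2\to\Lambda$, this proves (iii). ∎

Let $M_\mu(x)=\min_y\{L(y)+\|x-y\|^2/(2\mu)\}$ be the Moreau envelope, with $M_0=L$. We use three standard facts:

- $M_\mu$ is $(\mu+1/H)^{-1}$-smooth, with the same minimizers and minimum as $L$.
- Its gradient $\bar g=\nabla M_\mu(x)$ satisfies $\bar g=\nabla L(x-\mu\bar g)$.
- $M_\mu(x)=\max_u\{\langle u,x\rangle-L^*(u)-\mu\|u\|^2/2\}$, where $L^*$ is the convex conjugate. The maximum is attained at $\bar g$.

**Lemma 2.** *Let $0<\varepsilon\le1/2$, $0<hH\le\varepsilon/3$ and $\rho=\mu+1/H$. For fixed $x,r$ and centered $\zeta$,*
$$\mathbb EM_\mu\big(x-h\nabla L(x)-r-\zeta\big)\le M_\mu(x)-(1-\varepsilon)h\|\bar g\|^2+\frac{\|r\|^2}{\varepsilon h}+\frac{\mathbb E\|\zeta\|^2}{2\rho}.$$
*The first two terms on the right sum to at most $M_{\mu+2(1-\varepsilon)h}(x)$.*

*Proof.* Put $g=\nabla L(x)$. By smoothness, the left side is at most
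$$M_\mu(x)-\langle\bar g,hg+r\rangle+\frac{3h^2\|g-\bar g\|^2+3h^2\|\bar g\|^2+3\|r\|^2+\mathbb E\|\zeta\|^2}{2\rho}.$$
Cocoercivity between $x$ and $x-\mu\bar g$ gives $\langle\bar g,g\rangle\ge\|\bar g\|^2+\|g-\bar g\|^2/(H\rho)$. This absorbs the term in $\|g-\bar g\|^2$.

The first claim now follows from $\frac3{2\rho}\le\frac\varepsilon{2h}$ and $|\langle\bar g,r\rangle|\le\frac{\varepsilon h}2\|\bar g\|^2+\frac{\|r\|^2}{2\varepsilon h}$. The second follows by taking $u=\bar g$ in the dual formula for $M_{\mu+2(1-\varepsilon)h}(x)$. ∎

**The total remainder.** Put $\mathcal R=\sum_t\mathbb E\|r_t\|^2/\tilde h_t$, which is finite by Lemma 1(ii). Summing Lemma 2 with $\mu=0$ and $\varepsilon=1/2$ gives
$$\sum_t\tilde h_t\,\mathbb E\|\nabla L(x_t)\|^2\le HD^2+CH\sum_tv_t+4\mathcal R.$$
Insert this into Lemma 1(ii) and absorb the term $C\gamma^4\mathcal R$. Since $D^2+\sum_t v_t\le2\rho_0\mathcal L$, condition (2.2) yields
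$$\mathcal R\le C\big(\max_tHh_t+\gamma^4\big)H\Big(D^2+\sum_tv_t\Big)\le C\delta\mathcal L.\tag{A.3}$$

**Proof of Theorem 1(a).** Apply Lemma 2 at step $t$ with $\mu_t=2(1-\varepsilon)\sum_{j>t}\tilde h_j$, and telescope. We have $\mu_T=0$ and $\mu_t+1/H\ge(1-\varepsilon)\tilde\rho_t$, so
$$\mathbb EL(w_{T+1})-L_*\le\frac1{1-\varepsilon}\Big(\frac{D^2}{2\tilde\rho_0}+\sum_t\frac{\mathbb E\|\zeta_t\|^2}{2\tilde\rho_t}\Big)+\frac{\mathcal R}\varepsilon.$$
By Lemma 1(iii), $\mathbb E\|\zeta_t\|^2\le(1+\varepsilon)^2v_t$ except at $2\ell$ steps, where it is at most $Cv_t$.

The ratio $v_t/\rho_t$ changes by a factor $e^{O(\delta)}$ per step, and $T\ge1/\delta$. Each exceptional step therefore contributes at most $C\delta\mathcal L$. With Lemma 1(i) and (A.3), the bound becomes $(1+O(\varepsilon)+o(1))\mathcal L$. Rescaling $\varepsilon$ finishes the proof. ∎

**Proof of Theorem 1(b).** The hard instances for SGD put the noise of each step in a new coordinate. Here every block is noisy at every step. We instead correlate the blocks through orthogonal sign patterns, which an odd update rule preserves.

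Fix a small $\varepsilon$ and take $\ell,F$ from Lemma 1(iii). Then choose a large integer $m_0$, and finally a small $\delta$.

*Phases.* We have $\rho_{t-1}/\rho_t\le e^{2\delta}$. Cut $\{1,\dots,T\}$ into consecutive intervals $I_1,\dots,I_J$, closing each as soon as $\rho$ has dropped by a factor $e^\varepsilon$. Attach any leftover steps to the last interval. If no interval closes, use a single interval.

Each interval has at least $\varepsilon/(2\delta)$ steps, $\rho$ drops by at most $e^{3\varepsilon}$ across it, and $J\le1+\varepsilon^{-1}\log N$.

Put $t_j=\min I_j$ and $V_j=\sum_{t\in I_j}v_t$, together with $t_0=1$ and $V_0=D^2$. For $0\le j\le J$, let $\bar\rho_j=\rho_{t_j-1}$ and $a_j=\sqrt{V_j}/\bar\rho_j$. Then
$$\Gamma:=\sum_j\frac{V_j}{\bar\rho_j}\in[2e^{-3\varepsilon}\mathcal L,\ 2\mathcal L],\qquad \Big(\sum_ja_j\Big)^2\le\Gamma\sum_j\frac1{\bar\rho_j}\le\frac{CH\mathcal L}\varepsilon.\tag{A.4}$$

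*The instance.* Choose a power of two $d$ with $m_0d\le n<2m_0d$, and put $m=\lfloor n/d\rfloor$. The hypothesis on $n$ gives $d>J$. Label $dm$ of the blocks by pairs $(b,c)\in[d]\times[m]$. At most $n/m_0$ blocks remain unlabelled.

Let $\mathsf S$ be a $d\times d$ Hadamard matrix with columns numbered from $0$. Let $E_j$ be the space of vectors with blocks $w^{(b,c)}=\mathsf S_{bj}u_c$, where $u_c\in\mathbb R^k$, and with zero unlabelled blocks. These spaces are mutually orthogonal. Define
$$L(w)=\max_{u\in\mathcal U}\Big\{\langle u,w\rangle-\frac{\|u\|^2}{2H}\Big\},\qquad \mathcal U=\Big\{\sum_{j=0}^Ju_j:\ u_j\in E_j,\ \|u_j\|\le a_j\Big\}.$$

This loss is convex and $H$-smooth, with $L_*=L(0)=0$ and $\nabla L\in\mathcal U$. By (A.4) and $H\mathcal L\le\delta G^2$,
$$\|\nabla_iL\|^2\le\Big(\sum_j a_j\Big)^2\Big/d\le G^2/n.$$

Start from $w_1\in E_0$ with $\|w_1\|=D$. For $t\in I_j$, use the noise $z_t^{(b,c)}=\mathsf S_{bj}\xi^c_t$, where the $\xi^c_t$ are i.i.d. $N(0,\Sigma)$. The unlabelled blocks receive independent noise.

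*The noise of one phase.* For $t\in I_j$ with $t_j+\ell\le t\le T-\ell$, let $\zeta^\circ_t\in E_j$ have blocks
$$\sqrt{v_t/n}\ \mathsf S_{bj}\,F(\xi^c_{t-\ell+1},\dots,\xi^c_t).$$
Set $\zeta^\circ_t=0$ at the other steps, and put $Y_j=\sum_{t\in I_j}\zeta^\circ_t$.

By slow variation, $v_t\le C\delta V_j/\varepsilon$ on $I_j$. Since $F$ is odd and martingale differences are orthogonal, Lemma 1(iii) gives
$$\Big\|\sum_{t\in I_j}\zeta_t-Y_j\Big\|_2^2\le\Big(\varepsilon^2+\frac C{m_0}+\frac{C\ell\delta}\varepsilon\Big)V_j\le4\varepsilon^2V_j.$$
The same count of omitted steps and blocks gives $\mathbb E\|Y_j\|^2\ge(1-\varepsilon)V_j$.

The variable $\|Y_j\|^2$ is a sum of $m$ i.i.d. squared norms of martingales. Burkholder's inequality therefore gives $\mathbb E\|Y_j\|^4\le(1+C_F/m)(\mathbb E\|Y_j\|^2)^2$, where $C_F$ depends only on $F$. By Hölder's inequality,
$$\mathbb E\|Y_j\|\ge\frac{(\mathbb E\|Y_j\|^2)^{3/2}}{(\mathbb E\|Y_j\|^4)^{1/2}}\ge(1-2\varepsilon)\sqrt{V_j}.$$

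*The final loss.* Put $e_0=w_1/D$ and $e_j=-Y_j/\|Y_j\|$, with $0/0=0$. For $j\ge1$, the vector $e_j$ is symmetric, independent of the steps before $I_j$, and known at the end of $I_j$. Its expected inner product with $x_{t_j}$, and with every $\zeta_t$ after $I_j$, is therefore zero. Also $\langle\nabla L,e_j\rangle\le a_j$ everywhere.

Summing the recursion of Lemma 1 from $t_j$ to $T$ gives, for every $j\ge0$,
$$\mathbb E\langle w_{T+1},e_j\rangle\ge(1-4\varepsilon)\sqrt{V_j}-a_j\sum_{t\ge t_j}\tilde h_t-\sum_{t\ge t_j}\mathbb E\langle r_t,e_j\rangle.$$
Take $u=\sum_ja_je_j$ in the definition of $L$. Then
$$\mathbb EL(w_{T+1})\ge(1-4\varepsilon)\Gamma-\frac12\sum_ja_j^2\tilde\rho_{t_j-1}-\sum_t\mathbb E\Big\langle r_t,\sum_{j:\,t_j\le t}a_je_j\Big\rangle.$$

By Lemma 1(i), $\frac12\sum_ja_j^2\tilde\rho_{t_j-1}=(\frac12+o(1))\Gamma$. The $e_j$ are orthogonal, so by Cauchy–Schwarz and (A.3), the last sum is at most
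$$\Big(\mathcal R\sum_ja_j^2\tilde\rho_{t_j-1}\Big)^{1/2}\le C\sqrt\delta\,\mathcal L.$$
By (A.4), $\mathbb EL(w_{T+1})\ge(1-O(\varepsilon)-o(1))\mathcal L$. Rescaling $\varepsilon$ finishes the proof. ∎

### A.3 Theorem 2 and the values of $\Omega$

By Cauchy–Schwarz,
$$K\int_0^T\frac{h_t^2}{B_tR_t}\,dt\ge\Big(\int_0^T\frac{h_t}{\sqrt{R_t}}\,dt\Big)^2=4R_0.$$
Hence $\mathcal L_\infty\ge\frac{D^2}{4R_0}+\frac{XR_0}{\kappa K}\ge D\sqrt{X/(\kappa K)}$. The choice of peak learning rate makes the second inequality tight.

The first is tight exactly when $B_t\propto h_t/\sqrt{R_t}$. With $Q_t=\int_t^TB$, this is equivalent to each of
$$R_t\propto Q_t^2,\qquad h_t\propto B_tQ_t,\qquad \eta_t^{2/(1+p)}\propto B_tQ_t^{2/(1+p)},\qquad U_t\propto Q_t^{(3+p)/(1+p)}.$$
Thus $Q_t=K(U_t/U_0)^{(1+p)/(3+p)}$, and differentiating gives (3.2). ∎

The quantity $\Omega$ is unchanged by rescaling $\eta$, $B$ or time. For $p=0$ we may therefore take $T=1$ and $h=\eta\sqrt B$.

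For WSD with the square-root schedule, put $b=1-c$ and substitute $1+c-2t=bx^4$ in the stable phase. Then $x$ runs from $A=((1+c)/b)^{1/4}$ down to $1$, and
$$B=b^{-1/2}x^{-2},\qquad R=b^{3/4}\big(\tfrac23x^3-\tfrac16\big),\qquad K=b^{1/2}A^2.$$
The cooldown contributes $2b^{1/4}$ to $\int\eta^2/R$. Hence
$$\Omega=\frac{3A^2}{8A^3-2}\Big(2+3\int_1^A\frac{x^3\,dx}{x^3-1/4}\Big).$$
This is about $1.03$ at $c=0.9$. A static batch size gives $\Omega=(2+\ln\frac{1+c}{1-c})/(2+2c)\approx1.30$.

For a constant learning rate, $B=(1-t)^{-1/2}$ gives $K=2$ and $R=\frac43(1-t)^{3/4}$. Hence $\Omega=9/8$.

For $\eta=(t+t_0)^{-1/2}$ with $t_0\le1$ and $K=1$, the square-root schedule satisfies $B\le C\eta(1-t)^{-1/2}$. Thus $R_0\le C$, and $\Omega\ge(4R_0^2)^{-1}\int\eta^2\ge\log(1/t_0)/C$.

### A.4 Theorem 3

The function $I_\theta(1)/\sqrt{1-\theta}$ increases continuously from $0$ to $\infty$ on $\theta<1$. So $\theta$ is unique, and so is $y_t$.

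Use $u=\int_t^Tv\in[0,V]$ as the time variable. Then $R(0)=0$ and $R'(u)^2=\kappa B_t/(Xv_t)$. The problem becomes
$$\text{minimize}\quad\mathcal J(R)=\frac{D^2}{R(V)}+\int_0^V\frac{du}{R(u)}\qquad\text{subject to}\quad\int_0^VR'(u)^2du=\frac{\kappa K}X.$$

Put $c=I_\theta(1)/V=2\sqrt{1-\theta}/D^2$, and define $y(u)$ by $I_\theta(y)=cu$. Then $y(V)=1$ and
$$y'=c\sqrt{1/y-\theta},\qquad y''=-\frac{c^2}{2y^2},\qquad y'(V)=\frac{c^2D^2}2.$$
Near $0$ we have $y\asymp u^{2/3}$, so $y'^2$ and $1/y$ are integrable. Let $R$ be the multiple of $y$ that meets the constraint. The last two identities show that $R'$ is a positive multiple of
$$A(u)=\frac{D^2}{R(V)^2}+\int_u^V\frac{ds}{R(s)^2}.$$

Let $\tilde R$ be any feasible competitor. Use $1/\tilde R\ge2/R-\tilde R/R^2$, then Fubini's theorem, then Cauchy–Schwarz:
$$\mathcal J(\tilde R)\ge2\mathcal J(R)-\int_0^V\tilde R'A\ \ge\ 2\mathcal J(R)-\int_0^VR'A=\mathcal J(R).$$
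Equality forces $\tilde R'=R'$ almost everywhere. Finally, $B_t\propto v_tR'^2\propto\eta_t^2(1/y_t-\theta)$. ∎

### A.5 Theorem 4

We have $h_t/\sqrt{\rho_t}\ge\sqrt{\rho_{t-1}}-\sqrt{\rho_t}$. By Cauchy–Schwarz,
$$\mathcal L\ge\frac{D^2}{2\rho_0}+\frac{X\rho_0}{2\kappa K}\big(1-N^{-1/2}\big)^2\ge\big(1-N^{-1/2}\big)\mathcal L_*.$$
This proves the lower bound when $N\ge N_*/2$. Otherwise $\mathcal L\ge HD^2/(2N)\ge\mathcal L_*$.

For the converse, a suitable $c$ in (4.1) exists by continuity. We have $\alpha Q_T^2=1/H$ and
$$\alpha(Q_{t-1}^2-Q_t^2)=2h_t\Big(1+\frac{B_t}{2Q_t}\Big),\qquad \frac{B_t}{Q_t}=\frac{h_t}{\alpha Q_t^2}\le Hh_t.\tag{A.5}$$
Hence $\rho_t\le\alpha Q_t^2$. Since $K\le Q_0\le2K$, we get $N\le4N_*$ and $Hh_t\le2N_*B_t/K$.

The cap on $B_t$ now gives $NHh_t\le8\kappa H^2D^2B_t/X\le\delta/4$ and $N(G^2B_t/X)^2\le\delta$. Also
$$|\log(B_{t-1}/B_t)|\le2|\log(s_{t-1}/s_t)|+2B_t/Q_t\le\delta.$$
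So the pair is $\delta$-subcritical.

Finally, (A.5) gives $\alpha Q_t^2\le(1+\delta)\rho_t$, and $v_t=\alpha^2B_tQ_t^2X/\kappa$. Therefore
$$\mathcal L\le(1+\delta)\Big(\frac{D^2}{2\alpha K^2}+\frac{\alpha XK}{2\kappa}\Big)=(1+\delta)\mathcal L_*.\qquad∎$$
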